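# The computational cost of small p-values in a high dimensional randomization test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo evaluation of a randomization p-value of size $e^{-L}$ takes about $e^L$ resamples. We study how far this cost can be reduced for the sign-flip test of a high dimensional mean. For any $n$ observations, a p-value of at least $e^{-L}$ can be computed to fixed relative error in randomized time $n^{O(1+\rho L^{3/2})}$, where $\rho\ge n^{-1/2}$ is an explicit function of the Gram matrix. In the linear model with independent sub-Gaussian innovations, $\rho=O(\sqrt{\log n/n})$ with high probability, whatever the dimension, mean and covariance. For data with $\rho=n^{-1/2+o(1)}$ and $L=n^a$, the cost is thus polynomial if $a<1/3$ and at most $\exp(n^{(3a-1)/2+o(1)})$ if $1/3<a\le1$. Under the randomized exponential time hypothesis, this exponent is optimal in the worst case over such data. If the linear model has a fixed number of spikes, a bulk of effective rank at least of order $n$, and polynomially bounded spikes and mean, then polynomial time reaches p-values of size $e^{-cn}$ with high probability. This last result also covers the two sample permutation test with comparable group sizes.

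*Keywords:* Computational complexity, High dimension, Importance sampling, Randomization test, Small p-value

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations in $\mathbb R^p$ with common mean $\mu$ and covariance matrix $\Sigma$, where $p$ may exceed $n$. The hypotheses of interest are $H_0:\mu=0$ and $H_1:\mu\ne0$. Building on Bai and Saranadasa (1996) and Chen and Qin (2010), Wang and Xu (2019) calibrated the statistic $\sum_{j<i}X_i^TX_j$ by independent Rademacher signs $\epsilon_i$. Their p-value is

$$P=\Pr\Big(\sum_{j<i}\epsilon_i\epsilon_jX_i^TX_j\ge\sum_{j<i}X_i^TX_j\ \Big|\ X_1,\dots,X_n\Big).\tag{1}$$

The test controls the level for symmetric observations. They proved that it remains asymptotically valid in an asymmetric model with spiked covariance. Wang and Xu (2022) developed a two sample version for arbitrary covariances.

Wang and Xu (2019) called the test feasible because a resample costs $O(n^2)$ operations once the inner products are stored. They also pointed to multiple testing as an application where its accuracy matters. These two merits conflict. Multiple testing needs very small p-values, and resolving $P=e^{-L}$ takes about $e^L$ resamples.

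Many methods address small randomization p-values. They include tail extrapolation (Knijnenburg et al., 2009; Peschel et al., 2026), adaptive importance sampling (Shi et al., 2016) and a geometric approximation for linear statistics (He et al., 2019). These do not guarantee a prescribed relative error for (1) in polynomial time. For linear statistics, such a guarantee follows from approximate knapsack counting (Dyer, 2003). For quadratic statistics, De and Servedio (2014) control the additive error, which says little when $P$ is tiny.

The closest algorithmic results concern Ising models, which are the exponential tilts of a quadratic statistic. They can be sampled efficiently when the spectrum of the interaction is short (Bauerschmidt and Bodineau, 2019; Eldan et al., 2022), even with a few large positive outliers (Koehler et al., 2022). These results yield moment generating functions. They do not show that a tail probability can be recovered, or how far into the tail the tractable tilts reach.

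In this paper, we bound the cost of computing (1) by $n^{O(1+\rho L^{3/2})}$, where $\rho$ is defined in (3) below. Among data with $\rho=n^{-1/2+o(1)}$, we prove a matching worst-case lower bound under the randomized exponential time hypothesis. For this class, feasibility therefore ends at $L=n^{1/3+o(1)}$, and the optimal exponent of the cost beyond that point is identified. Samples from the sub-Gaussian linear model belong to the class with high probability, for every covariance matrix. To our knowledge, neither bound was known before.

The upper bound has two main new steps. The first shows that a Chernoff bound is either tight up to a polynomial factor or exponentially small in the relative entropy of a tilted law. The second bounds that entropy from below for every external field, up to the critical tilt.

Section 2 gives the procedure and Section 3 states the results. Section 4 discusses their limits. All proofs are in the Appendices.

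## 2. Test Procedure

For a symmetric matrix $M$, let $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ be its eigenvalues and $M_i$ its $i$th row. Write $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms, $M_+$ for the spectral positive part, and $M^\circ$ for $M$ with its diagonal set to zero.

We treat two designs together. In both, $\pi$ is the uniform law on a set $\Omega\subset\{-1,1\}^n$, and $P=\pi(x^TGx\ge x_0^TGx_0)$ for an observed point $x_0\in\Omega$.

- For the sign-flip test, $\Omega$ is the whole cube, $G=(X_i^TX_j)$ and $x_0=1_n$.
- For the two sample permutation test, $\Omega$ is the slice of vectors with exactly $k$ positive entries, and $x_0$ holds the group labels. Let $G_c$ be the Gram matrix of the data centered at the pooled mean, and put $G=G_c+\lambda_{n-1}(G_c)1_n1_n^T/n$. On the slice, $x^TGx$ is an increasing function of the distance between the two group means.

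Let $L\ge1$ and $0<\delta\le1/2$. We call a random output $\hat P$ an *$(L,\delta)$-approximation* if, given the data, with probability at least $3/4$,

$$|\hat P-P|\le\delta\max(P,e^{-L}).$$

This suffices to run the test at level $\alpha=e^{-L}$. Take the median of $O(\log(1/(\alpha\delta)))$ independent outputs, and reject if it is at most $(1-\delta)\alpha$. Except with probability $\alpha\delta$, this rule rejects when $P\le(1-2\delta)\alpha$ and accepts when $P>\alpha$. Its level is thus at most $(1+\delta)\alpha$ whenever the exact test is valid.

Rescaling $G$ or changing its diagonal does not affect $P$. We use this freedom to write

$$P=\pi(Q\ge t),\qquad Q(x)=\tfrac12x^TBx+\tfrac12\|Vx\|^2,\qquad 0\preceq\chi B\preceq(1-\gamma)I_n.\tag{2}$$

Here $t=Q(x_0)$, $V$ is an $m\times n$ matrix with $0\le m\le n$, and $0<\gamma<1$. We set $\chi=1$ on the cube and $\chi=2$ on a slice. The matrix $V$ carries the excess of the leading eigenvalues over a cutoff. The explicit choices are given in (A.5) and (C.1).

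For $y\in\mathbb R^m$ and $\theta\in[0,1]$, define

$$H_y(x)=Q(x)-\tfrac12\|Vx-y\|^2=\tfrac12x^TBx+y^TVx-\tfrac12\|y\|^2,$$

$$Z(y,\theta)=\mathrm E_\pi e^{\theta(H_y-t)},\qquad \frac{d\nu_{y,\theta}}{d\pi}=\frac{e^{\theta(H_y-t)}}{Z(y,\theta)}.$$

We sample from $\nu_{y,\theta}$ by alternating two Gibbs steps. Given $x$, draw $\varphi\sim N((\theta B)^{1/2}x,I_n)$. Given $\varphi$, draw $x\in\Omega$ with probability proportional to $\exp\{(\theta V^Ty+(\theta B)^{1/2}\varphi)^Tx\}$. On the cube, the second step has independent coordinates. On a slice, it takes $O(n^2)$ operations by the recursion for elementary symmetric polynomials.

Let $y(x)$ be the rounding of $Vx$ to the lattice $n^{-1/2}\mathbb Z^m$. Let $\mathcal Y$ be the set of lattice points with $\|y\|_\infty\le\sqrt n\|V\|+1$. Put $\kappa=1+\|V\|^2$ and $N_1=\lceil4n^2\kappa\rceil$. The number of draws $N_2$ is specified in the proof of Proposition 1.

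**Algorithm 1.** Perform Steps 1–3 for each $y\in\mathcal Y$, and return $\hat P=\sum_y\hat P_y$.

1. Set $\hat Z(y,0)=1$. For $j=0,\dots,N_1-1$, multiply $\hat Z(y,j/N_1)$ by the average of $e^{(H_y-t)/N_1}$ over $N_2$ draws from $\nu_{y,j/N_1}$. Call the result $\hat Z(y,(j+1)/N_1)$.
2. Let $\theta_y$ minimize $\hat Z(y,\theta)$ over $\theta\in\{0,1/N_1,\dots,1\}$.
3. Let $\hat P_y$ be $\hat Z(y,\theta_y)$ times the average of $e^{-\theta_y(H_y-t)}\mathbf 1\{Q\ge t,\ y(x)=y\}$ over $N_2$ new draws from $\nu_{y,\theta_y}$.

The grid on the leading eigenspace follows Koehler et al. (2022). The product in Step 1 is the usual reduction of counting to sampling (Jerrum and Sinclair, 1993). Several tilts for one rare event were used by Sadowsky and Bucklew (1990).

## 3. Complexity properties

Costs are counted in arithmetic operations and random draws, after the $O(n^2p)$ operations that form $G$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

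Consider the sign-flip test and let $A=G^\circ$. If $A=0$, then $P=1$. Otherwise define

$$\rho=\frac{\max\{-\lambda_n(A),\ \max_i\|A_i\|\}}{\|A\|_F}\in[n^{-1/2},1].\tag{3}$$

Thus $\rho$ is small when no observation and no negative eigenvalue dominates. Large positive eigenvalues, such as those produced by spikes, are allowed.

**Theorem 1.** *For all data with $A\neq0$, all $L\ge1$ and all $0<\delta\le1/2$, an $(L,\delta)$-approximation of (1) can be computed at cost at most*

$$\delta^{-3}\,n^{C(1+\rho L^{3/2})}.$$

**Remark 1.** The proof applies to any nonzero symmetric $A$ with zero diagonal and any threshold. So Theorem 1 also gives relative error counting of the solutions of $x^TAx\ge t$ on the cube, whenever their proportion is at least $e^{-L}$.

The randomized exponential time hypothesis states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $q$ clauses in time $O(2^{cq})$. This is equivalent to the version stated with the number of variables (Impagliazzo et al., 2001).

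**Theorem 2.** *Let $1/3<a\le1$ and $0<a'<(3a-1)/2$. Consider the task of computing an $(n^a,1/2)$-approximation of (1) for all rational data with $\rho\le2/\sqrt n$.*

*(i) Under the randomized exponential time hypothesis, this cannot be done in time $\exp(n^{a'})$ times a polynomial in the input length.*

*(ii) It cannot be done in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

For $L=n^a$ and $\rho=n^{-1/2+o(1)}$, we have $\rho L^{3/2}=n^{(3a-1)/2+o(1)}$, so the two theorems match. For instance, at $L=\sqrt n$ the optimal worst-case cost is $\exp(n^{1/4+o(1)})$, against $\exp(n^{1/2})$ for plain resampling.

Much smaller p-values can be reached if the spectrum is flat apart from a few spikes. For $0\le m<n$ with $w=\lambda_{m+1}(G)-\lambda_n(G)>0$, define

$$S_m=G-(G-\lambda_{m+1}(G)I_n)_+,\qquad s_m=\frac{\|S_m^\circ\|_F^2}{w^2},\qquad \kappa_m=\frac{\lambda_1(G)-\lambda_n(G)}{w}.$$

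Let $\omega=1$ on the cube and $\omega=\min(k,n-k)/n$ on a slice.

**Theorem 3.** *In either design, if $1\le L\le c\,\omega^2s_m$, then an $(L,\delta)$-approximation can be computed at cost at most $\delta^{-3}(n\kappa_m)^{C(m+1)}$.*

The quantities $\rho$, $s_m$ and $\kappa_m$ can be computed from the data. To find their typical size, consider the model

$$X_i=\mu+\Gamma Z_i,\qquad \Gamma\Gamma^T=\Sigma\neq0.\tag{4}$$

Here the $Z_i$ are iid and have independent entries $z$ with $\mathrm Ez=0$, $\mathrm Ez^2=1$ and $\mathrm Ee^{z^2/K_0^2}\le2$. In the two sample design, the term $\mu$ is present in one group only.

**Theorem 4.** *Under (4), each of the following holds with probability at least $1-C/n$, with constants depending only on $K_0$.*

*(i) In the sign-flip design, $\rho\le C\sqrt{\log n/n}$, for every $p$, $\mu$ and $\Sigma$.*

*(ii) In either design, suppose that $\lambda_{r+1}(\Sigma)>0$ and*

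$$\ell_r:=\min\Big\{n,\ \sum_{j>r}\frac{\lambda_j^2(\Sigma)}{\lambda_{r+1}^2(\Sigma)}\Big\}\ge C(r+1).$$

*Then $s_{r+1}\ge c\,\ell_r$ and $\kappa_{r+1}\le Cn^3(\lambda_1(\Sigma)+\|\mu\|^2)/\lambda_{r+1}(\Sigma)$.*

**Remark 2.** Under (4), Theorem 1 and part (i) give polynomial cost for $L\le(n/\log n)^{1/3}$ with high probability, for arbitrary covariance. Now suppose that $r$ is fixed, $\ell_r\asymp n$, $\omega\asymp1$, and $(\lambda_1(\Sigma)+\|\mu\|^2)/\lambda_{r+1}(\Sigma)$ is polynomially bounded. Then Theorem 3 and part (ii) give polynomial cost for $L\le cn$. Since $P\ge2^{-n}$, this range has the largest possible order. The conditions on $\Sigma$ hold for compound symmetry with fixed correlation and for moving averages of fixed order, when $n\le p\le n^C$.

## 4. Concluding Remark

For data with $\rho=n^{-1/2+o(1)}$, we identified the worst-case cost of a sign-flip p-value, assuming the randomized exponential time hypothesis. The results concern orders of complexity. The polynomial factors have not been optimized, and no numerical study is reported.

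The hard data in Theorem 2 are constructed and are not samples from (4). We do not know whether the range $L\le(n/\log n)^{1/3}$ can be substantially enlarged for such samples uniformly in $\Sigma$. The analogues of Theorems 1 and 2 for two samples also remain open.

## Appendices

Write $D(\nu)=\mathrm E_\nu\log(d\nu/d\pi)$ for relative entropy. We use two standard inequalities.

- *Brascamp and Lieb (1976).* If $\varphi$ has density $e^{-W}$ with $\nabla^2W\succeq\gamma I$, then $\operatorname{Var}F(\varphi)\le\gamma^{-1}\mathrm E\|\nabla F(\varphi)\|^2$.
- *Hanson–Wright (Rudelson and Vershynin, 2013).* Let $z$ have independent, centered, uniformly sub-Gaussian entries, and put $Y=z^TMz-\mathrm Ez^TMz$. Then $|Y|\le C(\|M\|_F\sqrt v+\|M\|v)$ with probability at least $1-2e^{-v}$. Also $\log\mathrm Ee^{sY}\le Cs^2\|M\|_F^2$ for $|s|\le c/\|M\|$. The constants depend only on the sub-Gaussian bound.

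### Appendix A. Proof of Theorem 1

Two points of $\Omega$ are neighbors if they differ by one flip (cube) or one swap (slice). For $E\subset\Omega$, let $\partial E$ be the set of points outside $E$ with a neighbor in $E$. In the next lemma, the reduction to $B=0$ is the argument of Bauerschmidt and Bodineau (2019).

**Lemma 1.** *Let $\nu(x)\propto\exp(x^TBx/2+h^Tx)$ on $\Omega$, with $B$ as in (2) and any $h\in\mathbb R^n$.*

*(i) Started from the law proportional to $e^{h^Tx}$, the Gibbs sampler of Section 2 for $\nu$ is within total variation distance $e^n(1-\gamma)^j$ of $\nu$ after $j$ iterations.*

*(ii) For every $E\subset\Omega$, $\nu(E)\nu(E^c)\le n\,\nu(\partial E)/\gamma$.*

**Proof.** First let $B=0$, and draw $x,x'$ independently from $\nu$. Their joint probability depends only on $x+x'$. Condition on this sum and let $\Delta$ be its set of zero coordinates. Then $x'_\Delta=-x_\Delta$. Moreover, $x_\Delta$ is uniform over all sign vectors (cube) or all balanced sign vectors (slice). It is centered, and its covariance matrix has norm at most $\chi$. Since $\Pr(i\in\Delta)\le1/2$,

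$$\operatorname{Var}(u^Tx)=2\mathrm E(u_\Delta^Tx_\Delta)^2\le\chi\|u\|^2.\tag{A.1}$$

Move from $x$ to $x'$ in at most $n$ steps. At each step, flip a uniformly chosen unused coordinate of $\Delta$ (cube), or swap a uniformly chosen unused pair in $\Delta$ with opposite signs (slice). Stay at $x'$ after arriving. By symmetry, each point of the path has the same conditional law as $x$, and hence has law $\nu$. If $x\in E$ and $x'\notin E$, the path visits $\partial E$. So for $B=0$,

$$\nu(E)\nu(E^c)\le n\,\nu(\partial E).\tag{A.2}$$

For general $B$, let $x\sim\nu$ and $\varphi\mid x\sim N(B^{1/2}x,I_n)$. The law of $x$ given $\varphi$ has no quadratic term, so it satisfies (A.1) and (A.2). The negative log density of $\varphi$ has Hessian $I_n-B^{1/2}\operatorname{Cov}(x\mid\varphi)B^{1/2}\succeq\gamma I_n$.

For $F(\varphi)=\mathrm E(f(x)\mid\varphi)$, we have $\nabla F=B^{1/2}\operatorname{Cov}(x,f\mid\varphi)$. By (A.1), $\|\nabla F\|^2\le(1-\gamma)\operatorname{Var}(f\mid\varphi)$. The Brascamp–Lieb inequality gives

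$$\operatorname{Var}_\nu f=\mathrm E\operatorname{Var}(f\mid\varphi)+\operatorname{Var}F\le\gamma^{-1}\mathrm E\operatorname{Var}(f\mid\varphi).$$

Taking $f=\mathbf 1_E$ and using (A.2) proves (ii). The Gibbs transition operator is positive semidefinite on $L^2(\nu)$ and has Dirichlet form $\mathrm E\operatorname{Var}(f\mid\varphi)$. Its norm on centered functions is therefore at most $1-\gamma$. The initial density relative to $\nu$ is at most $e^{n/2}$, which proves (i). $\square$

The error of Algorithm 1 is governed by the largest of the Chernoff bounds,

$$U=\sup_{y\in\mathbb R^m}\ \min_{0\le\theta\le1}Z(y,\theta)\le1.$$

**Proposition 1.** *Under (2), Algorithm 1 achieves $|\hat P-P|\le\delta U$ with probability at least $3/4$, at cost at most $\delta^{-3}\gamma^{-1}(n\kappa)^{C(m+1)}$.*

**Proof.** The definitions give $|\mathcal Y|\le(5n\kappa)^m$ and $\|Vx-y(x)\|^2\le1/4$. They also give $|H_y-t|\le N_1$ for $y\in\mathcal Y$. Thus the variables averaged in Step 1 lie in $[e^{-1},e]$, and those in Step 3 lie in $[0,e^{1/8}]$. Their exact means are, respectively,

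$$\frac{Z(y,(j+1)/N_1)}{Z(y,j/N_1)}\qquad\text{and}\qquad\frac{\pi(Q\ge t,\ y(x)=y)}{Z(y,\theta_y)}.$$

Let $\zeta=c\delta/(N_1|\mathcal Y|)$ and $N_2=\lceil C\zeta^{-2}\log(N_1|\mathcal Y|)\rceil$. Obtain each draw from an independent run of $\lceil(n+\log(1/\zeta))/\gamma\rceil$ Gibbs iterations. By Lemma 1(i) and Hoeffding's inequality, with probability at least $3/4$ all averages are within $4\zeta$ of their exact means.

On this event, $\hat Z/Z=1+O(N_1\zeta)$ throughout. Since $\log Z(y,\cdot)$ is $N_1$-Lipschitz, $Z(y,\theta_y)\le CU$. Each $\hat P_y$ therefore has error at most $CN_1\zeta U$. Summing over $y$ gives the accuracy, and counting the draws gives the cost. $\square$

This proof tolerates errors of order $\zeta$ in $H_y$ and in the law of each draw. Only the comparison $Q\ge t$ must be exact, and it can be made with the original $G$. Hence polynomially many bits of precision suffice for rational data.

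**Proposition 2.** *Under (2) with $n\ge3$, at least one of the following holds.*

*(a) $U\le2en^4P/\gamma$.*

*(b) For some $y$, the law $\nu=\nu_{y,1}$ satisfies $U\le e^{1-D(\nu)}$ and $\operatorname{Cov}_\nu(Vx)\preceq I_m$.*

**Proof.** Let $\psi=\log Z$ and $u(y)=\min_{0\le\theta\le1}\{\psi(y,\theta)-\theta\}$. The function $u$ is continuous and tends to $-\infty$ as $\|y\|\to\infty$. It has a maximizer $y_*$, and $\log U\le u(y_*)+1$.

Put $E=\{H_{y_*}\ge t\}$ and $g(\theta)=\nu_{y_*,\theta}(E)$. Since $H_{y_*}\le Q$, we have $\pi(E)\le P$. If $g(0)\ge1/n$, then $U\le1\le nP$ and (a) holds.

Suppose that $g(\theta)=1/n$ for some $\theta\in[0,1]$. The density of $\nu_{y_*,\theta}$ is at most $1/Z(y_*,\theta)$ outside $E$, and $\pi(\partial E)\le n^2\pi(E)$. Lemma 1(ii) gives

$$\frac1{2n}\le\frac{n^3P}{\gamma Z(y_*,\theta)}.$$

As $U\le eZ(y_*,\theta)$, (a) holds again.

By continuity, in the remaining case $g(1)<1/n$. Let $\nu=\nu_{y_*,1}$. Then $1/2\le\nu(E^c)\le1/Z(y_*,1)$. Also $d\nu/d\pi\le2^n$, so $H_{y_*}-t\le(n+1)\log2$ everywhere. Consequently,

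$$\partial_\theta\psi(y_*,1)=\mathrm E_\nu(H_{y_*}-t)\le\frac{(n+1)\log2}{n}<1.$$

The strict inequality $\partial_\theta\psi(y,1)<1$ persists near $y_*$. Since $\psi$ is convex in $\theta$, we have $u(y)=\psi(y,1)-1$ there. Thus $y_*$ is a local maximizer of $\psi(\cdot,1)$, whose Hessian at $y_*$ is $\operatorname{Cov}_\nu(Vx)-I_m$. This gives the covariance bound. Finally,

$$\log U\le\psi(y_*,1)=\mathrm E_\nu(H_{y_*}-t)-D(\nu)\le1-D(\nu).\qquad\square$$

It remains to bound $D(\nu)$ from below without any knowledge of $y_*$.

**Lemma 2.** *There is an absolute constant $\eta_0\in(0,1/4]$ with the following property. Let $\nu(x)\propto\exp(x^TJx/2+h^Tx)$ on the cube, with $h$ arbitrary and $J$ symmetric with zero diagonal. Suppose that $-\eta I\preceq J\preceq I$ and $\max_i\|J_i\|\le\eta$, where $0<\eta\le\eta_0$. Then $D=D(\nu)$ satisfies:*

*(i) $D\ge c\|J\|_F^2$;*

*(ii) $D\ge ck/\eta$ whenever $\lambda_k(J)\ge1-2\eta$;*

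*(iii) for every symmetric $R$,*

$$\|R\|_F^2-CD\max_i\|R_i\|^2\le\|R\|_F\{3\operatorname{tr}(R^2\operatorname{Cov}_\nu x)\}^{1/2}.$$

**Proof.** Expectations are under $\nu$. Combine $\mathrm Ef\le D+\log\mathrm E_\pi e^f$ with the Hanson–Wright bound and optimize over $s$. This yields

$$\mathrm Ex^TMx\le\operatorname{tr}M+C(\|M\|_F\sqrt D+D)\qquad\text{if }\|M\|\le1.\tag{A.3}$$

Let $\hat x_i=\tanh((Jx)_i+h_i)$ be the conditional mean of $x_i$ given the other coordinates. Put $\xi=x-\hat x$, $q_i=\mathrm E\hat x_i^2$ and $F=\sum_iq_i$. Subadditivity of Shannon entropy and Pinsker's inequality give $\sum_i(\mathrm Ex_i)^2\le2D$. Since $\tanh$ is 1-Lipschitz, (A.3) with $M=J^2$ gives

$$F=\sum_i\{(\mathrm Ex_i)^2+\operatorname{Var}\hat x_i\}\le2D+\mathrm E\|Jx\|^2\le C(D+\|J\|_F^2).$$

Let $\partial_if$ be half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$. Conditioning on the other coordinates shows that $\mathrm E\xi_if=\mathrm E(1-\hat x_i^2)\partial_if$. With $K=\mathrm E\xi\hat x^T$, it follows that

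$$\mathrm E\xi x^T=\operatorname{diag}(1-q_i),\qquad\mathrm E\xi\xi^T=\operatorname{diag}(1-q_i)-K.$$

The derivative of $\tanh$ is 1-Lipschitz, so $|\partial_i\hat x_j-J_{ij}(1-\hat x_j^2)|\le J_{ij}^2$. Thus $K=\mathrm E(WJW)+K'$, where $W=\operatorname{diag}(1-\hat x_i^2)$ and $|K'_{ij}|\le J_{ij}^2$. Therefore

$$\|K\|\le1+\eta^2\le2,\qquad|K_{ij}-J_{ij}|\le|J_{ij}|(q_i+q_j+|J_{ij}|).\tag{A.4}$$

(i) Because $J$ has zero diagonal, $\mathrm E\xi^TJx=0$. Hence (A.4) gives

$$\mathrm Ex^TJx=\operatorname{tr}(JK)+\mathrm E\hat x^TJ\hat x\ge(1-\eta)\|J\|_F^2-(2\eta^2+\eta)F.$$

For small $\eta_0$, the right side is at least $\|J\|_F^2/2-D$. Comparison with (A.3) proves (i). In particular, $F\le CD$.

(ii) Let $\Pi$ project onto the first $k$ eigenvectors of $J$. Then $\Pi\preceq4J^2$, so $|\Pi_{ij}|\le4\eta^2$ and $\|\Pi_i\|=\Pi_{ii}^{1/2}\le2\eta$. By (A.4) and (i),

$$\begin{aligned}\mathrm E\|\Pi\xi\|^2&\le k-\operatorname{tr}(\Pi J)+\sum_{i,j}|\Pi_{ij}||J_{ij}|(q_i+q_j+|J_{ij}|)\\&\le2\eta k+4\eta^2(F+\|J\|_F^2)\le2\eta k+C\eta^2D.\end{aligned}$$

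Also $\mathrm E\xi^T\Pi x=k-\sum_i\Pi_{ii}q_i\ge k-C\eta^2D$, and (A.3) gives $\mathrm E\|\Pi x\|^2\le C(k+D)$. With $z=\eta D/k$, the Cauchy–Schwarz inequality for $\Pi\xi$ and $\Pi x$ becomes

$$(1-C\eta z)_+^2\le C(1+z)(\eta+z).$$

For small $\eta_0$, this forces $z\ge c$.

(iii) We have $\mathrm E\,\xi^TR^2(x-\mathrm Ex)=\sum_i\|R_i\|^2(1-q_i)$. By (A.4), $\mathrm E\|R\xi\|^2\le3\|R\|_F^2$. The Cauchy–Schwarz inequality and $F\le CD$ complete the proof. $\square$

**Proof of Theorem 1.** Normalize $\|A\|_F=1$. We choose absolute constants in the following order: $C_1\ge1$ large, $C_2$ large, and $c_0$ small.

If $\rho\sqrt L>c_0$, use $\lceil4e^L/\delta^2\rceil$ plain resamples. Chebyshev's inequality gives the required accuracy, and $L\le\rho L^{3/2}/c_0$ gives the cost.

Now let $\rho\sqrt L\le c_0$. Since $\rho\ge n^{-1/2}$, we have $n\ge c_0^{-2}\ge3$ and $C_2\rho L^{3/2}\le C_2c_0^3n\le n$. Define

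$$\begin{gathered}m+1=\lceil C_2\rho L^{3/2}\rceil,\qquad\lambda=\max\Big\{\lambda_{m+1}(A),\frac1{C_1\sqrt L}\Big\},\qquad\tau=\frac1{\lambda+2\rho},\\R=(A-\lambda I)_+,\qquad S=A-R,\qquad B=\tau(S+\rho I),\qquad V^TV=\tau R.\end{gathered}\tag{A.5}$$

Put $\eta=\tau\rho$. Then $\eta\le\rho/\lambda\le C_1\rho\sqrt L\le\eta_0$, and so $\tau\ge1/(2\lambda)\ge1/2$. The rank of $R$ is at most $m$, and the spectrum of $S$ lies in $[-\rho,\lambda]$. Thus (2) holds with $\gamma=\eta\ge1/(2\sqrt n)$, and $\kappa\le1+\sqrt n$.

By Proposition 1, applied with $\delta/(Cn^5)$, it suffices to prove that $U\le Cn^5\max(P,e^{-L})$. By Proposition 2, it suffices to prove that $D=D(\nu)\ge L$ in case (b).

The law $\nu$ has interaction matrix $J=\tau S^\circ$. Since $R^2\preceq A^2$ and $S^2\preceq A^2$, all rows of $R$ and $S$ have norm at most $\rho$. Since $A$ has zero diagonal, $S^\circ=S+\operatorname{diag}(R_{ii})$, where $0\le R_{ii}\le\rho$. Therefore $-\eta I\preceq\tau S\preceq J\preceq I$, and Lemma 2 applies. There are three cases.

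*Case 1: $\lambda=\lambda_{m+1}(A)$.* The matrix $S$ has $m+1$ eigenvalues equal to $\lambda$. So $\lambda_{m+1}(J)\ge\tau\lambda=1-2\eta$. Lemma 2(ii) gives $D\ge c(m+1)/\eta\ge cC_2L/C_1$.

*Case 2: $\lambda=1/(C_1\sqrt L)$ and $\|S^\circ\|_F\ge0.01$.* Lemma 2(i) gives $D\ge c\tau^2\|S^\circ\|_F^2\ge cC_1^2L$.

*Case 3: $\|S^\circ\|_F<0.01$.* As $A=R^\circ+S^\circ$, we have $0.99\le\|R\|_F\le1$. The covariance bound in (b) and the identity $RS=\lambda R$ give

$$\operatorname{tr}(R^2\operatorname{Cov}_\nu x)=\tau^{-2}\operatorname{tr}\{VV^T\operatorname{Cov}_\nu(Vx)\}\le\frac{\operatorname{tr}R}{\tau}\le2\operatorname{tr}(RS)\le2\operatorname{tr}(RS^\circ)\le0.02.$$

By Lemma 2(iii), $0.98-C\rho^2D\le\sqrt{0.06}$. Hence $D\ge c/\rho^2\ge cL/c_0^2$.

Choosing the constants in the stated order gives $D\ge L$ in every case. $\square$

### Appendix B. Proof of Theorem 2

We use the gap version of Max-Cut. It follows from the quasilinear PCP theorem (Dinur, 2007) and the standard linear-size reductions to bounded degree (Papadimitriou and Yannakakis, 1991; Berman and Karpinski, 1999).

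There are constants $d\ge1$ and $\gamma_0\in(0,1]$ and a polynomial-time reduction with the following properties. A 3-SAT formula with $q$ clauses is mapped to a graph with $m\le q(\log q)^C$ vertices and degrees at most $d$, together with a number $k$ with $|k|\le dm$. Let $\mathcal E$ be the edge set, and put $\Phi(\varsigma)=-\sum_{\{v,v'\}\in\mathcal E}\varsigma_v\varsigma_{v'}$ for $\varsigma\in\{-1,1\}^m$. Then $\max\Phi\ge k$ if the formula is satisfiable, and $\max\Phi\le k-\gamma_0m$ otherwise. We may assume that $m$ is large.

We replace each vertex by a block of positively interacting signs. Such blocks were used by Galanis et al. (2024) to prove hardness of Ising sampling. Here the blocks are tuned close to criticality, and a long independent sum supplies the tilt.

**Proof of Theorem 2.** *Construction.* Choose $\tau>0$ with $a'<1/(1+6\tau)<(3a-1)/2$. Set

$$u=2\lceil m^\tau\rceil,\quad z=\lceil\log m\rceil,\quad b=u^4,\quad s=z/u,\quad\theta=u^{-2},\quad N=mu^6z^2,\quad n=2N+mb.$$

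Then $bs^4=z^4$ and $\ell:=mbs^2=N\theta^2=mu^2z^2$. The numbers $b$, $bs$, $N$ and $N\theta$ are even integers. Also $n=m^{1+6\tau+o(1)}$ and $\ell=m^{1+2\tau+o(1)}$. Since

$$\frac{1+2\tau}{1+6\tau}=\frac13+\frac{2}{3(1+6\tau)}<a,$$

we have $\ell=o(n^a)$.

Let $I(\sigma)=\sum_{j\ge1}\sigma^{2j}/\{2j(2j-1)\}$ be the Rademacher rate function. By the usual entropy bounds on binomial coefficients, the average of $b$ random signs takes each attainable value $\sigma$ with probability between $(b+1)^{-1}e^{-bI(\sigma)}$ and $e^{-bI(\sigma)}$.

Put $\beta=I'(s)/s=1+o(1)$. The function $w\mapsto I(\sqrt w)$ has second derivative at least $1/6$. Hence, for $|\sigma|\le1$,

$$I(\sigma)\ge I(s)+\frac\beta2(\sigma^2-s^2)+\frac1{12}(\sigma^2-s^2)^2.\tag{B.1}$$

Divide the last $mb$ coordinates of $x\in\{-1,1\}^n$ into $m$ blocks of size $b$, with averages $\sigma_1,\dots,\sigma_m$. With $\kappa_0=\gamma_0/(12d^2)$, define

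$$Y=\sum_{j=1}^Nx_{2j-1}x_{2j},\qquad W=\frac{b\beta}2\sum_v\sigma_v^2-b\kappa_0s^2\sum_{\{v,v'\}\in\mathcal E}\sigma_v\sigma_{v'},\qquad Q=Y+W/\theta.$$

Up to a constant, $Q=x^TAx/2$ for a symmetric $A$ with zero diagonal. Its nonzero entries are $1$ on the $N$ pairs, $\beta\theta$ within blocks, and $-\kappa_0s^2\theta$ between adjacent blocks.

As $b\theta^2=1$, every row of $A$ has squared norm at most 2 for large $m$. If $M$ is the adjacency matrix of the graph, the block part of $A$ equals

$$\theta(\beta I_m-\kappa_0s^2M)\otimes1_b1_b^T-\beta\theta I_{mb}.$$

The first term is positive semidefinite, so $\lambda_n(A)\ge-1$. Finally, $\|A\|_F^2\ge2N\ge2n/3$. Thus $\rho^2\le3/n$.

Let $W_0=\beta\ell/2+\kappa_0z^4k$. Let $t$ be the largest even integer not exceeding $N\theta+W_0/\theta$. For large $m$, $0\le t\le2N\theta\le N$. Choose $x_0$ with all block averages zero and $Y=t$, so that $Q(x_0)=t$.

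Now construct data with one coordinate for each pair $i<j$. In this coordinate, give $X_i$ the value $x_{0i}A_{ij}x_{0j}$, give $X_j$ the value 1, and give all other observations the value 0. Then $X_i^TX_j=x_{0i}A_{ij}x_{0j}$ for $i\ne j$. These data have $\rho\le2/\sqrt n$, and their p-value is $P=\pi(Q\ge t)$.

*Satisfiable formulas.* Take $\varsigma$ with $\Phi(\varsigma)\ge k$. If $\sigma=s\varsigma$ and $Y=N\theta$, then $W\ge W_0$ and $Q\ge t$. The variable $Y$ is a sum of $N$ independent signs, independent of $\sigma$. Moreover, $NI(\theta)\le\ell/2+N\theta^4\le\ell/2+m$. Hence

$$P\ge P_0:=(b+1)^{-m}(N+1)^{-1}\exp\{-mbI(s)-\ell/2-m\}.$$

For large $m$, $P_0\ge e^{-2\ell}\ge8e^{-n^a}$.

*Unsatisfiable formulas.* Write any $\sigma$ as $\sigma_v=s\varsigma_v(1+e_v)$, with $\varsigma_v=\pm1$ and $e_v\ge-1$. Then $(\sigma_v^2-s^2)^2\ge s^4e_v^2$, and

$$-\sum_{\{v,v'\}\in\mathcal E}\sigma_v\sigma_{v'}\le s^2\Big\{\Phi(\varsigma)+d\sum_v\big(|e_v|+e_v^2/2\big)\Big\}.$$

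Together with (B.1), this gives

$$W-b\sum_vI(\sigma_v)\le\frac{\beta\ell}2-mbI(s)+z^4\Big\{\kappa_0\Phi(\varsigma)+\sum_v\Big(\kappa_0d|e_v|+\frac{\kappa_0d}2e_v^2-\frac{e_v^2}{12}\Big)\Big\}.$$

Since $\kappa_0d\le1/12$, each term of the last sum is at most $\kappa_0d|e_v|-e_v^2/24\le6\kappa_0^2d^2=\kappa_0\gamma_0/2$. As $\Phi(\varsigma)\le k-\gamma_0m$, summing over the values of $\sigma$ yields

$$\mathrm E_\pi e^W\le(b+1)^m\exp\{W_0-mbI(s)-\kappa_0\gamma_0mz^4/2\}.$$

Also $\mathrm E_\pi e^{\theta Y}\le e^{\ell/2}$ and $\theta t\ge\ell+W_0-2$. By Markov's inequality,

$$P\le(b+1)^m\exp\{2-mbI(s)-\ell/2-\kappa_0\gamma_0mz^4/2\}=o(P_0),$$

because $\log n=O(z)$.

*Conclusion.* To make the data rational, round $\beta$ upward by at most $1/(mb)$ in the definition of $W$. This increases $W$ by an amount in $[0,1/2]$ and leaves $Q(x_0)$ unchanged. So the bound on $\rho$ and the conclusions $P\ge P_0$ and $P=o(P_0)$ remain valid.

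With probability at least $3/4$, an $(n^a,1/2)$-approximation is at least $P_0/2$ for a satisfiable formula and below $P_0/4$ otherwise. It therefore decides satisfiability. The construction takes polynomial time, which proves (ii). Finally, $n^{a'}=m^{a'(1+6\tau)+o(1)}=o(q)$, which proves (i). $\square$

### Appendix C. Proof of Theorem 3

Since $s_m\le n$, the assumption with $c$ small implies $n\ge3$ and, on a slice, $\min(k,n-k)\ge2$. Take

$$\tau=\frac{\eta_0}{4w},\qquad B=\tau(S_m-\lambda_n(G)I),\qquad V^TV=\tau(G-S_m).\tag{C.1}$$

Then (2) holds with $\gamma=1/2$, and $\kappa\le\kappa_m$. The matrix $J=B^\circ$ satisfies $\|J\|\le\eta_0/4$ and $\|J\|_F^2=\eta_0^2s_m/16$. By Propositions 1 and 2, it suffices to show that

$$D(\nu)\ge c\,\omega^2\|J\|_F^2-C\tag{C.2}$$

for every law $\nu\propto\exp(x^TJx/2+h^Tx)$ on $\Omega$. On the cube, this is Lemma 2(i).

On a slice, we may assume $k\le n/2$. Given $x$, match its $k$ positive coordinates to distinct negative coordinates uniformly at random. Let $\mathcal M$ be the resulting set of unordered pairs. Exactly $2^k$ points $x$ are compatible with $\mathcal M$, and $\Pr(\mathcal M\mid x)$ is the same for all of them.

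Given $\mathcal M$, the orientations of the pairs are thus uniform under $\pi$. Under $\nu$, they follow an Ising law on $\{-1,1\}^k$. Its interaction matrix $\tilde J$ has zero diagonal, and its entry for the pairs $(i,j)$ and $(i',j')$ is

$$f(i,i',j,j')=J_{ii'}-J_{ij'}-J_{ji'}+J_{jj'}.$$

The pairs are disjoint, so $\|\tilde J\|\le4\|J\|\le\eta_0$. The chain rule for relative entropy and Lemma 2(i) give $D(\nu)\ge c\,\mathrm E\|\tilde J\|_F^2$.

Fix $x$. Let $i,i'$ range over its positive coordinates and $j,j'$ over its negative coordinates. Then

$$\mathrm E(\|\tilde J\|_F^2\mid x)\ge n^{-2}\sum_{i\ne i',\,j\ne j'}f^2.$$

Let $\Pi$ project onto the orthogonal complement of $1_n$ and $x$. Consider the orthogonal analysis of variance of $f$ in its four indices, with repeated indices allowed. Up to sign, the four blocks of $\Pi J\Pi$ are distinct two-factor interactions, and each entry is repeated at least $k^2$ times. The unrestricted sum of $f^2$ is therefore at least

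$$k^2\|\Pi J\Pi\|_F^2\ge k^2(\|J\|_F^2-4\|J\|^2).$$

The terms with $i=i'$ or $j=j'$ contribute at most $6n\|J\|_F^2\le6n^2\|J\|^2$. Hence $\mathrm E\|\tilde J\|_F^2\ge\omega^2\|J\|_F^2-10\|J\|^2$, which proves (C.2). $\square$

### Appendix D. Proof of Theorem 4

Constants here depend on $K_0$. Each bound on a random quantity holds with probability at least $1-C/n$.

Let $\Pi$ be an orthogonal projection whose range contains $\mu$. Let $G_1$ and $G_2$ be the Gram matrices of the vectors $\Pi X_i$ and $(I-\Pi)X_i$. Put $\Sigma'=(I-\Pi)\Sigma(I-\Pi)$, $\tau_0=\operatorname{tr}\Sigma'$ and $W=G_2-\tau_0I_n$.

For a unit vector $u$, the variable $u^TWu$ is a centered quadratic form in the entries of $Z_1,\dots,Z_n$. Its matrix has the same Frobenius and operator norms as $\Sigma'$. The Hanson–Wright inequality on a $1/4$-net of size at most $9^n$ gives

$$\|W\|\le C(\sqrt n\|\Sigma'\|_F+n\|\Sigma'\|).\tag{D.1}$$

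(i) Let $M=\Sigma+\mu\mu^T$ and $\sigma=\|M\|_F$. For every $u$, the variable $u^TX_1$ has sub-Gaussian norm at most $C(u^TMu)^{1/2}$. Expanding in the eigenvectors of $M$ shows that $X_1^TMX_1$ has sub-exponential norm at most $C\sigma^2$. Hence $\mathrm E(X_1^TX_2)^4\le C\sigma^4$, while $\mathrm E(X_1^TX_2)^2=\sigma^2$.

It follows that $\|A\|_F^2$ has mean $n(n-1)\sigma^2$ and variance at most $Cn^3\sigma^4$. By Chebyshev's inequality,

$$\|A\|_F\ge n\sigma/2.\tag{D.2}$$

Bernstein's inequality given $X_i$, followed by a union bound, yields $\|A_i\|^2\le CnX_i^TMX_i\le Cn\sigma^2\log n$ for all $i$.

Let $\Pi$ project onto the span of $\mu$ and the first $\min(n,p)$ eigenvectors of $\Sigma$. Then $\|\Sigma'\|_F\le\sigma$ and $\|\Sigma'\|\le\sigma/\sqrt n$, so (D.1) gives $\|W\|\le C\sqrt n\sigma$. Also $\|\mu\|^2\le\sigma$ and $\operatorname{tr}(\Pi\Sigma)\le\sqrt{n+1}\,\sigma$. The Hanson–Wright inequality then gives $\max_i\|\Pi X_i\|^2\le C\sqrt n\sigma$. Since $A=G_1^\circ+W^\circ$ and $G_1\succeq0$,

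$$-\lambda_n(A)\le\max_i\|\Pi X_i\|^2+2\|W\|\le C\sqrt n\sigma.$$

Together with (D.2) and the bound on the rows, this proves (i).

(ii) Put $m=r+1$. Let $\Pi$ project onto the span of $\mu$ and the first $r$ eigenvectors of $\Sigma$, and put $\sigma_0=\|\Sigma'\|_F$. Then $\|\Sigma'\|\le\lambda_{r+1}(\Sigma)$. By interlacing, $\sigma_0^2\ge(\ell_r-1)\lambda_{r+1}^2(\Sigma)$. Using (D.1), and applying (D.2) to the vectors $(I-\Pi)X_i$, we obtain

$$\|W\|\le w_0:=Cn\sigma_0/\sqrt{\ell_r},\qquad\|W^\circ\|_F\ge n\sigma_0/2.$$

In both designs we can write $G=G_1'+\tau_0I+W'$, where $G_1'\succeq0$ has rank at most $m$, $\|W'\|\le w_0$, and $W'-W$ has rank at most 2. For one sample, take $G_1'=G_1$ and $W'=W$. For two samples, let $H=I-1_n1_n^T/n$ and take

$$G_1'=HG_1H,\qquad W'=HWH+(\lambda_{n-1}(G_c)-\tau_0)1_n1_n^T/n.$$

Here $|\lambda_{n-1}(G_c)-\tau_0|\le w_0$, by Weyl's inequality on the orthogonal complement of $1_n$.

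Weyl's inequality also places the spectrum of $S_m$ in $[\tau_0-w_0,\tau_0+w_0]$, so $w\le2w_0$. The matrix $S_m-\tau_0I-W$ has rank at most $2m+2$ and norm at most $2w_0$. Since $\ell_r\ge Cm$,

$$\|S_m^\circ\|_F\ge n\sigma_0/2-2w_0\sqrt{2m+2}\ge n\sigma_0/4.$$

Thus $w\ge\|S_m^\circ\|_F/\sqrt n\ge\sqrt n\sigma_0/4>0$ and $s_m\ge c\,\ell_r$.

Finally, Markov's inequality gives $\operatorname{tr}G_1\le n^2(\|\mu\|^2+m\lambda_1(\Sigma))$. The bound on $\kappa_m$ follows from $\lambda_1(G)-\lambda_n(G)\le\operatorname{tr}G_1+2w_0$ and $\sigma_0\ge\lambda_{r+1}(\Sigma)$. $\square$

## References

Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statistica Sinica 6, 311–329.

Bauerschmidt, R., Bodineau, T., 2019. A very simple proof of the LSI for high temperature spin systems. Journal of Functional Analysis 276, 2582–2588.

Berman, P., Karpinski, M., 1999. On some tighter inapproximability results. Proceedings of ICALP.

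Brascamp, H.J., Lieb, E.H., 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22, 366–389.

Chen, S.X., Qin, Y.L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. The Annals of Statistics 38, 808–835.

De, A., Servedio, R.A., 2014. Efficient deterministic approximate counting for low-degree polynomial threshold functions. Proceedings of STOC.

Dinur, I., 2007. The PCP theorem by gap amplification. Journal of the ACM 54, Article 12.

Dyer, M., 2003. Approximate counting by dynamic programming. Proceedings of STOC.

Eldan, R., Koehler, F., Zeitouni, O., 2022. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probability Theory and Related Fields 182, 1035–1051.

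Galanis, A., Kalavasis, A., Kandiros, A.V., 2024. On sampling from Ising models with spectral constraints. Proceedings of APPROX/RANDOM.

He, H.Y., Basu, K., Zhao, Q., Owen, A.B., 2019. Permutation p-value approximation via generalized Stolarsky invariance. The Annals of Statistics 47, 583–611.

Impagliazzo, R., Paturi, R., Zane, F., 2001. Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63, 512–530.

Jerrum, M., Sinclair, A., 1993. Polynomial-time approximation algorithms for the Ising model. SIAM Journal on Computing 22, 1087–1116.

Knijnenburg, T.A., Wessels, L.F.A., Reinders, M.J.T., Shmulevich, I., 2009. Fewer permutations, more accurate P-values. Bioinformatics 25, i161–i168.

Koehler, F., Lee, H., Risteski, A., 2022. Sampling approximately low-rank Ising models: MCMC meets variational methods. Proceedings of COLT. arXiv:2202.08907.

Papadimitriou, C.H., Yannakakis, M., 1991. Optimization, approximation, and complexity classes. Journal of Computer and System Sciences 43, 425–440.

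Peschel, S., Boulesteix, A.L., von Mutius, E., Müller, C.L., 2026. permApprox: a general framework for accurate permutation p-value approximation. arXiv:2602.22975.

Rudelson, M., Vershynin, R., 2013. Hanson–Wright inequality and sub-gaussian concentration. Electronic Communications in Probability 18, no. 82.

Sadowsky, J.S., Bucklew, J.A., 1990. On large deviations theory and asymptotically efficient Monte Carlo estimation. IEEE Transactions on Information Theory 36, 579–588.

Shi, Y., Kang, H., Lee, J.H., Jiang, H., 2016. Efficiently estimating small p-values in permutation tests using importance sampling and cross-entropy method. arXiv:1608.00053.

Wang, R., Xu, W., 2022. An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. Biometrika 109, 1117–1132.

Wang, R., Xu, X., 2019. A feasible high dimensional randomization test for the mean vector. Journal of Statistical Planning and Inference 199, 160–178.
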